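# Signed Voting for Randomized Kaczmarz: $k$ Error Categories Need $k$ Workers per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed randomized Kaczmarz with adversarial workers, each row is sent to several workers and the most frequent answer is used. The adversaries form $k$ error categories, each smaller than the reliable one, and together they may be a majority. We ask how many workers must see a row. The number needed to identify the reliable answer grows without bound as its margin shrinks, but the number needed to solve the system does not. Given the reliable fraction, a vote with signed weights converges linearly to the exact solution with $k$ workers per row. This holds for every matrix of full column rank, every margin and errors of any size. With fewer workers and an adversarial majority, no rule always moves toward the solution in expectation. For general strongly convex problems the threshold is $k+1$, and the lower bound holds against all algorithms. We also determine the minimax rate above this threshold, the optimal error horizon when $k$ is unbounded, and the cost of not knowing the reliable fraction.

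## 1. Introduction

Distributed solvers are commonly protected from Byzantine workers by replication: several workers perform the same computation and their answers are compared. Every copy of the data has to be stored and processed, so it matters how few copies are enough. Consider

$$\min_x F(x)=\mathbb E_r f_r(x),\tag{1.1}$$

where $r$ is uniform on $\{1,\dots,d_1\}$ or is drawn from a stream. Our main example is a consistent system $Ax^*=b$, where $A\in\mathbb R^{d_1\times d_2}$ has full column rank and rows $A_r$ of unit length. A reliable worker returns the residual $b_r-A_rx$ for the linear system, and $\nabla f_r(x)$ for the general problem.

We use the category model of Huang, Li and Needell [11, 15]. In each iteration, the $N$ workers holding the chosen row are described by a *profile*. This is a list of distinct answers $y_0,\dots,y_k$, given by fractions $p_0,\dots,p_k$ of the workers, in which $y_0$ is correct and

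$$0\le p_\ell<p_0\qquad(1\le \ell\le k).$$

The central worker samples $n$ workers uniformly without replacement, and $N=\infty$ stands for independent draws. As in [11], it knows $p_0$. The adversary may choose the profile using $x^*$, the row and the entire past, but not the current sample of workers. We say that a profile has *margin* $\gamma$ if $p_\ell\le(1-\gamma)p_0$ for all $\ell\ge1$.

The method of [11] updates with the mode of the $n$ answers. Its convergence bound contains a horizon that grows with the errors, and a block-list is proposed to remove it. Increasing $n$ is expensive: in a large pool, order $\gamma^{-2}$ answers are needed to tell the two largest categories apart with probability $2/3$.

**Question.** What is the smallest $n$ that allows exact convergence? Must it depend on the margin?

It need not, because the solver never has to decide which answer is correct. Suppose $k=2$ and $p_0<1/2$, and ask two workers from a large pool. If they agree, step in the direction they indicate. If their answers differ but have the same sign, take $\frac1{2p_0}-1$ of a step in the *opposite* direction. Otherwise stay. We will see that the expected step always points toward the true hyperplane.

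### 1.1. Contribution

1. For consistent systems, $n=k$ gives exact linear convergence without a block-list (Theorem 3.4). For tall random matrices it suffices to *store* each row on $k$ workers (Corollary 3.6).
2. If $n<k$ and $p_0<1/2$, the adversary can completely hide the sign of the residual (Theorem 3.7).
3. For strongly convex problems, $n=k+1$ suffices. With $n\le k$, every one-pass algorithm has a positive horizon in the worst case. Above the threshold, our rate is minimax optimal in the number of iterations and in the fractions, whenever these are distinct (Theorems 3.8 and 3.9).
4. With no bound on $k$, the optimal horizon is $n^{-n}e^{O(n)}$ (Theorem 3.9). The error probability of the mode decays only exponentially.
5. If $p_0$ is unknown and $k\ge2$ is fixed, the number of workers needed for a correct expected step is $\Theta(\log(1/\gamma))$ (Theorem 3.10).

### 1.2. Related work

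**Kaczmarz method.** Randomized Kaczmarz (RK) converges linearly on consistent systems [19]. Quantile variants handle a small fraction of corrupted equations [8], with about 7% now certified under streaming Massart noise [1]. Jeong, Needell and Rebrova [12] reach every corruption rate below $1/2$ for Gaussian-like rows, using sign steps of exponentially decaying length. Our outer iteration builds on their sign steps, on step decay for sharp functions [6], and on exponential drift estimates [9]. Its doubling and halving rule is of trust-region type. The new ingredient is the vote.

**Robust optimization.** DRACO [4] uses $2s+1$ copies against $s$ adversaries. List-decodable regression [13] tolerates a corrupted majority through semidefinite programming, under anti-concentration assumptions on the rows. The closest work to ours is [11]. We know of no earlier exact convergence result in its model with a number of workers independent of the margin. Among symmetric rules that select one of the sampled answers, the mode is already best (see [5]), and our improvement comes from negative weights.

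**Signed weights.** The expectation of a statistic of $n$ draws is a polynomial of degree at most $n$ in the underlying probabilities [10]. Signed losses are used to undo label noise with known rates [16]. The nearest construction to ours is the permutation filter of quantum error mitigation [22], a polynomial in the noisy state whose zeros are fitted to a model of the noise spectrum. Our weights instead come from the classical adjugate formula for a spectral projection. Its coefficients are estimated from the same $n$ answers, so the adversarial fractions need not be known. Moment matching is a standard tool for lower bounds with few samples per item [20, 21]. Theorem 3.10 is an application of results on polynomial threshold functions [2, 17, 18].

## 2. Method

The central worker groups equal answers. Let $g_\ell$ be the number of sampled workers in category $\ell$, and let $S_j$ be the $j$-th elementary symmetric polynomial, with $S_0=1$. Write $(n)_j=n(n-1)\cdots(n-j+1)$ and

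$$\omega_j=\frac{(N)_j}{N^j}\cdot\frac1{(n)_j\,p_0^j}\quad(0\le j\le n),\qquad W=e^{1/p_0},$$

where the first factor of $\omega_j$ is $1$ if $N=\infty$.

For scalar answers, let $I_+=\{\ell:y_\ell>0\}$ and $I_-=\{\ell:y_\ell\le0\}$. With $g_I=(g_\ell)_{\ell\in I}$, the **signed vote** is

$$\varphi=V(I_-)-V(I_+),\qquad V(I)=\sum_{j=0}^n(-1)^j\omega_jS_j(g_I).\tag{2.1}$$

Empty groups contribute nothing and $S_j$ is symmetric, so $\varphi$ can be computed from the answers alone.

> **Algorithm 1: Randomized Kaczmarz with signed voting**
>
> **Input:** $n$, $N$, $p_0$, $\nu\in(0,1]$, any $x_0$ and any $R_0>0$.
>
> For $i=0,1,2,\dots$:
> 1. Set $x=x_i$.
> 2. Repeat $\lceil512/\nu^2\rceil$ times: draw a row $r$ uniformly, collect $n$ residuals, compute $\varphi$, and set $x\leftarrow x+\dfrac{\nu R_i}{256W}\,\varphi A_r^\top$.
> 3. Set $x_{i+1}=x$.
> 4. Set $R_{i+1}=2R_i$ if $\|x_{i+1}-x_i\|\ge R_i/2$, and $R_{i+1}=R_i/2$ otherwise.

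For vector answers with a known bound $\|y_0\|\le G$, we use

$$\hat y=\sum_{\ell=0}^k w_\ell\,\bar y_\ell,\qquad w_\ell=g_\ell\sum_{j=0}^{n-1}(-1)^j\omega_{j+1}S_j\big((g_i)_{i\ne\ell}\big).\tag{2.2}$$

Here $\bar y_\ell$ is the projection of $y_\ell$ onto the ball of radius $G$, taken after grouping.

## 3. Theoretical results

Table 1 lists the remaining notation.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $u_\ell$ | $p_\ell/p_0$, so that $u_0=1$ and $0\le u_\ell<1$ for $\ell\ge1$ |
| $\lambda$ | $\prod_{\ell=1}^k(1-u_\ell)$, which is at least $\gamma^k$ under margin $\gamma$ |
| $\beta$ | $(n+1)S_n(u_1,\dots,u_k)$, which is $0$ if $n\ge k+1$ |
| $\mu$ | $\min_{\lVert v\rVert=1}\lVert Av\rVert_1/d_1$, which lies in $[\sigma_{\min}^2(A)/d_1,\,1]$ |

### 3.1. Mean of the signed vote

In this subsection the profile is fixed, and expectations are over the sampled workers.

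**Lemma 3.1.** *For $I\subseteq\{0,\dots,k\}$ and $j\le n$, we have $\mathbb E[\omega_jS_j(g_I)]=S_j(u_I)$. Moreover, $\omega_jS_j(g_0,\dots,g_k)\le p_0^{-j}/j!$.*

*Proof.* For distinct $\ell_1,\dots,\ell_j$, the product $g_{\ell_1}\cdots g_{\ell_j}$ counts the ordered $j$-tuples of sampled workers with these categories. Its mean is $(n)_j\prod_i(Np_{\ell_i})/(N)_j$, which gives the identity. Also, $S_j(g_0,\dots,g_k)$ counts the $j$-subsets of the sample with distinct answers, so it is at most $\binom nj$. ∎

The cancellation comes from the identity $\sum_j(-1)^jS_j(u_I)=\prod_{\ell\in I}(1-u_\ell)$. This product is zero if $I$ contains the reliable category, and at least $\lambda$ otherwise.

**Lemma 3.2.** *If $n\ge k\ge1$, then $|\varphi|\le W$ and $y_0\,\mathbb E\varphi\ge\lambda|y_0|$.*

*Proof.* The terms with $j=0$ cancel in (2.1). For $j\ge1$ we have $S_j(g_{I_-})+S_j(g_{I_+})\le S_j(g_0,\dots,g_k)$, so Lemma 3.1 gives $|\varphi|\le W$.

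Assume $y_0\ne0$. Let $I$ be the one of $I_\pm$ that contains the index $0$, and let $I'$ be the other. Then $\operatorname{sign}(y_0)\varphi=V(I')-V(I)$. Since $|I'|\le k\le n$,

$$\mathbb EV(I')=\prod_{\ell\in I'}(1-u_\ell)\ge\lambda.$$

If $|I|\le n$, then $\mathbb EV(I)=0$ and we are done. Otherwise $n=k$, $I'$ is empty, and only the top term of the expansion for $I$ is missing. Thus $\mathbb EV(I)=(-1)^ku_1\cdots u_k$, and $\mathbb E[V(I')-V(I)]\ge1-u_1\ge\lambda$. ∎

**Lemma 3.3.** *For all $n,k\ge1$, we have $\|\hat y\|\le WG/p_0$ and $\|\mathbb E\hat y-\lambda y_0\|\le\beta G$. In particular, $\mathbb E\hat y=\lambda y_0$ if $n\ge k+1$.*

*Proof.* By Lemma 3.1,

$$\sum_\ell|w_\ell|\le\sum_{j<n}(j+1)\,\omega_{j+1}S_{j+1}(g_0,\dots,g_k)\le W/p_0,$$

and $\mathbb Ew_\ell=u_\ell\sum_{j<n}(-1)^jS_j((u_i)_{i\ne\ell})$. For $\ell=0$, the Bonferroni inequalities give $|\mathbb Ew_0-\lambda|\le S_n(u_1,\dots,u_k)$.

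For $\ell\ge1$, let $u'=(u_i)_{i\ne0,\ell}$. Since $S_j(1,u')=S_j(u')+S_{j-1}(u')$, the sum telescopes to $\mathbb Ew_\ell=(-1)^{n-1}u_\ell S_{n-1}(u')$. Hence $\sum_{\ell\ge1}|\mathbb Ew_\ell|=nS_n(u_1,\dots,u_k)$. Adding the two bounds proves the claim. ∎

### 3.2. Convergence with $k$ workers

**Theorem 3.4.** *Let $n\ge k\ge1$, and suppose that every profile used has $\lambda\ge\lambda_0>0$. If $\nu\le\lambda_0\mu/W$, then Algorithm 1 satisfies*

$$\mathbb E\|x_i-x^*\|^2\le2^{-i}\left(R_0^2+\frac{12\|x_0-x^*\|^4}{R_0^2}\right)\tag{3.1}$$

*for every $i$, and $x_i\to x^*$ almost surely.*

The errors do not appear in (3.1). The proof uses the potential

$$\Phi_i=R_i^2+512\,\|x_i-x^*\|^4/R_i^2.$$

**Lemma 3.5.** *Suppose that at every step $\psi=\varphi/W$ satisfies $|\psi|\le1$ and*

$$\mathbb E[\psi\,A_r(x^*-x)\mid\text{past}]\ge\nu\|x-x^*\|.\tag{3.2}$$

*Then $\mathbb E\Phi_{i+1}\le\frac12\mathbb E\Phi_i$.*

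*Proof.* Condition on the past at the start of epoch $i$. Put $R=R_i$, $a=\|x_i-x^*\|/R$ and $a'=\|x_{i+1}-x^*\|/R$.

Within the epoch, $z=128(x-x^*)/R$ moves by $\frac\nu2\psi A_r^\top$ at each step. The Hessian of $\cosh\|z\|$ has norm at most $\cosh\|z\|$, a quantity that grows by a factor of at most $e^{1/2}<2$ along a step. Taylor's formula, (3.2) and $\sinh t\ge\cosh t-1$ for $t\ge0$ give

$$\mathbb E\cosh\|z_{\rm new}\|\le\Big(1+\frac{\nu^2}4\Big)\cosh\|z\|-\frac{\nu^2}2\sinh\|z\|\le\Big(1-\frac{\nu^2}4\Big)\cosh\|z\|+\frac{\nu^2}2.$$

Iterating over the epoch yields $\mathbb E\cosh(128a')\le e^{128(a-1)}+2$. Therefore $\zeta=(a'-(a-1)_+)_+$ satisfies $\mathbb Ee^{128\zeta}\le7$.

We have $\Phi_i/R^2=1+512a^4$. The ratio $\Phi_{i+1}/R^2$ equals $4+128a'^4$ after doubling and $\frac14+2048a'^4$ after halving. On the event $\zeta\le1/16$ there are three cases.

- If $a\ge1$, then $a-a'\ge15/16$, so $R$ doubles. The ratio is at most $132a^4$.
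- If $a<1$ and $R$ halves, then $a'\le1/16$. The ratio is at most $9/32$.
- If $a<1$ and $R$ doubles, then $a'\le1/16$ and $a\ge7/16$. The ratio is below $5$, while $1+512a^4>19$.

In each case $\Phi_{i+1}\le\Phi_i/3$.

In general $a'\le a+\zeta$, which gives $\Phi_{i+1}\le32(1+512\zeta^4)\Phi_i$. The function $(1+512t^4)e^{-128t}$ decreases for $t\ge1/16$, so

$$\mathbb E\big[\Phi_{i+1}\mathbf 1_{\zeta>1/16}\big]\le32\cdot\tfrac{129}{128}\,e^{-8}\cdot7\,\Phi_i<\Phi_i/6.$$

Adding the contributions of the two events finishes the proof. ∎

*Proof of Theorem 3.4.* The reliable answer is $y_0=A_r(x^*-x)$. Applying Lemma 3.2 and averaging over $r$ gives (3.2). Lemma 3.5 and the inequality $\Phi_i\ge45\|x_i-x^*\|^2$ then give (3.1). These bounds are summable, which implies almost sure convergence. ∎

**Remark.** For independent uniform rows on the sphere and $d_1\ge Cd_2$, standard estimates give $\mu^2\asymp1/d_2$ and $\|A\|^2\asymp d_1/d_2$ with high probability. For fixed $k$ and $\lambda_0$, the bound (3.1) then halves every $O(d_2)$ steps, as for RK without adversaries. The overhead $(W/\lambda_0)^2$ can be exponential in $k$.

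One could also try to improve the mode by asking new workers about the same row. The next result, proved in Appendix A, covers the case in which no other workers hold that row.

**Corollary 3.6.** *For each row fix distinct errors $e_{r,0}=0,e_{r,1},\dots,e_{r,k}$, so that category $\ell$ returns $b_r+e_{r,\ell}-A_rx$. Store each row permanently on $n\ge k$ workers, all categories being drawn independently from $(p_0,\dots,p_k)$. Run Algorithm 1 on these workers with $\nu=\lambda\mu/(2W)$. Then (3.1) holds, except on a set of assignments of probability at most*

$$\left(\frac{5e(k+1)d_1}{d_2}\right)^{d_2}\exp\left(-\frac{\nu^2d_1^2}{8\|A\|^2}\right).$$

For the random matrices above, $d_1\ge C(k,\lambda)\,d_2$ suffices. This is so even though an expected fraction $(1-p_0)^n$ of the rows has no reliable worker at all.

### 3.3. Fewer than $k$ workers

Every profile has $p_0>1/(k+1)$, so the next theorem covers every case in which the adversaries are a strict majority.

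**Theorem 3.7.** *Let $k\ge2$, $\frac1{k+1}<p_0<\frac12$, $N=\infty$ and $n<k$. There are finitely supported distributions $\pi_+$ and $\pi_-$ on profiles, with $y_0>0$ and $y_0<0$ respectively, under which the $n$ answers have the same law. Consequently:*

*(i) No function $\varphi$ of the answers, randomized or not, satisfies $y_0\mathbb E\varphi>0$ for all profiles with $y_0\ne0$.*

*(ii) Consider any method, with unlimited memory, that uses only the signs, ties and order of the answers within each iteration. There is an adversary with a fixed positive margin against which, on the scalar equation $x=x^*$, the method converges to $x^*$ with probability zero for all but countably many $x^*$.*

*Proof.* Let $\mathcal Y=\{\pm1,\dots,\pm(k+1)\}$. Identify a profile with answers in $\mathcal Y$ with its probability vector $q\in\mathbb R^{\mathcal Y}$. Let $Q_+$ and $Q_-$ be the sets of such profiles with positive and negative reliable answer. We must show that the convex hulls of $\{q^{\otimes n}:q\in Q_+\}$ and $\{q^{\otimes n}:q\in Q_-\}$ meet.

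Suppose they do not. Disjoint convex sets in finite dimension can be properly separated. So there is a polynomial $P$ of degree at most $n$ with $P\ge0$ on $Q_+$ and $P\le0$ on $Q_-$, which does not vanish identically on $Q_+\cup Q_-$. We show that $P=0$ on $Q_+$. The same argument applies to $Q_-$, giving a contradiction.

Fix a positive $v\in\mathcal Y$. For $J\subseteq\mathcal Y\setminus\{v\}$ with $|J|=k$, define the $(k-1)$-dimensional affine space

$$H_J=\Big\{q:\ q_v=p_0,\ \sum_{w\in J}q_w=1-p_0,\ q_w=0\text{ for }w\notin J\cup\{v\}\Big\}.$$

We prove that $P=0$ on $H_J$ by induction on the number of positive elements of $J$. Each $w\in J$ supplies a hyperplane of $H_J$ on which $P$ vanishes.

- If $w<0$, take $\{q_w=p_0\}$. Its points whose other $k-1$ coordinates in $J$ lie in $(0,p_0)$ form a nonempty relatively open set, because $0<1-2p_0<(k-1)p_0$. At such a point, moving a little mass from $w$ to another element of $J$ gives a member of $Q_+$. Moving it from $v$ instead gives a member of $Q_-$. By continuity $P$ vanishes on the open set, and hence on the hyperplane.
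- If $w>0$, take $\{q_w=0\}$. This hyperplane lies in $H_{J'}$, where $J'$ is $J$ with $w$ replaced by an unused negative value. The induction hypothesis applies.

These $k$ hyperplanes are distinct. For $k\ge3$, no two are parallel. For $k=2$, a coincidence would require $1-p_0\in\{0,p_0,2p_0\}$, which is excluded. A polynomial of degree less than $k$ that vanishes on $k$ distinct hyperplanes is zero, which completes the induction. Every member of $Q_+$ lies in some $H_J$ for some $v$, so $\pi_\pm$ exist.

For (i), the common law would have to give $\varphi$ both a positive and a negative mean.

For (ii), whenever $x\ne x^*$ the adversary draws a profile from $\pi_{\operatorname{sign}(x^*-x)}$ and rescales its answers by a positive factor so that $y_0=x^*-x$. Finite support gives a fixed margin. Until $x^*$ is hit, the observed patterns are independent, with a law that does not depend on $x^*$. Let $(\tilde x_t)$ be the run of the method on such patterns. Only countably many points are hit by $(\tilde x_t)$, or are its limit, with positive probability. For every other $x^*$, the true run has the law of $(\tilde x_t)$. ∎

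**Remark.** Algorithm 1 belongs to the class in (ii), so $k$ is the exact threshold in both senses. Some restriction on the method is unavoidable for consistent systems, since $x^*$ is the unique maximizer of the probability that a reported residual equals zero. For general problems no restriction is needed, as we show next.

### 3.4. General convex problems

Let $F$ be $\alpha$-strongly convex on a closed convex set $\mathcal X$, with minimizer $x^*$, and assume $\|\nabla f_r\|\le G$ on $\mathcal X$. In this subsection the fractions $p_\ell$ are the same in every iteration, as in the experiments of [11]. The wrong answers remain adaptive and arbitrary, subject to being distinct.

**Theorem 3.8.** *Let $0<\lambda_0\le\lambda$ and $x_1\in\mathcal X$. With $\hat y_t$ from (2.2), set $x_{t+1}=\operatorname{Proj}_{\mathcal X}\big(x_t-\frac{2}{\lambda_0\alpha(t+1)}\hat y_t\big)$. Then*

$$\mathbb E\|x_{T+1}-x^*\|^2\le\frac{G^2}{\lambda_0^2\alpha^2}\left(\frac{4W^2}{p_0^2\,T}+\beta^2\right).$$

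*In particular, there is no horizon when $n\ge k+1$.*

*Proof.* Put $\Delta=\|x_t-x^*\|$. Conditionally on the past, Lemma 3.3 and strong convexity give

$$\langle\mathbb E\hat y_t,x_t-x^*\rangle\ge\lambda_0\alpha\Delta^2-\beta G\Delta\ge\frac{\lambda_0\alpha}2\Delta^2-\frac{\beta^2G^2}{2\lambda_0\alpha}.$$

Let $D_t=\mathbb E\|x_t-x^*\|^2$ and $K=G^2/(\lambda_0\alpha)^2$. Since the projection is nonexpansive,

$$D_{t+1}\le\frac{t-1}{t+1}D_t+\frac{2K\beta^2}{t+1}+\frac{4KW^2}{p_0^2(t+1)^2}.$$

Multiply by $t(t+1)$ and sum over $t=1,\dots,T$. ∎

The matching lower bounds hold already for scalar least squares, with $f_r(x)=\frac12(x-b_{r,0})^2$ on $[0,1]$ and $N=\infty$. Each row carries distinct values $b_{r,0},\dots,b_{r,k}\in[0,1]$, one for each category. Rows are drawn independently from an unknown distribution, and $x^*=\mathbb Eb_{r,0}$. An algorithm sees the values of $n$ workers for each of $T$ rows. Define

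$$\mathcal R_T=\inf_{\hat x}\ \sup\ \mathbb E(\hat x-x^*)^2.$$

The supremum is over row distributions. The infimum is over all estimators, which may know every $p_\ell$.

**Theorem 3.9.** *In (a) and (b), let $p_1,\dots,p_k$ be positive and distinct.*

*(a) If $n\le k$, then $\inf_T\mathcal R_T>0$.*

*(b) If $n\ge k+1$, there are $c,C>0$, depending only on $n$ and $k$, such that for all sufficiently large $T$,*

$$\frac{c}{\lambda^2T}\le\mathcal R_T\le\frac{C}{\lambda^2T}.$$

*(c) Fix $p_0,\gamma\in(0,1)$. Let $\mathcal H_n$ be the supremum of $\lim_T\sqrt{\mathcal R_T}$ over all $k$ and all fractions with margin $\gamma$. There are $c,C>0$, depending only on $p_0$ and $\gamma$, such that for all sufficiently large $n$,*

$$(c/n)^n\le\mathcal H_n\le(C/n)^n.$$

The proof is in Appendix B. All the upper bounds are attained by (2.2). Part (b) shows that the product $\lambda$ is intrinsic to the problem. By part (c), accuracy $\varepsilon$ against any number of categories takes

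$$n=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

workers per row. By comparison, the mode of $n$ answers is wrong with probability at least $(1-p_0)^n$.

### 3.5. Unknown reliable fraction

Let $N=\infty$. Let $n(k,\gamma)$ be the least $n$ for which a single bounded function $\varphi$ of the answers satisfies $y_0\mathbb E\varphi>0$ for every profile with margin $\gamma$ and $y_0\ne0$, whatever its $p_0$.

**Theorem 3.10.** *There are absolute constants $c,C>0$ such that, for $k\ge2$ and $0<\gamma\le1/2$,*

$$c\log(1/\gamma)\le n(k,\gamma)\le Ck^2\log k\,\log(k/\gamma).$$

*The rule giving the upper bound, used in Algorithm 1 with $W=\sup|\varphi|$ and a sufficiently small $\nu$, satisfies (3.1).*

The proof is in Appendix C.

## 4. Examples

For $k=n=2$ and $N=\infty$, the vote $p_0\varphi$ is the two-worker rule from the introduction. Take fractions $(0.4,0.3,0.3)$, a positive true residual and two negative wrong answers. Table 2 gives the exact expected steps.

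**Table 2. Expected step toward the true hyperplane.**

| Rule | Expected step |
|---|---|
| Follow the sign of one worker | $0.4-0.6=-0.2$ |
| Step only when two workers agree | $0.16-0.18=-0.02$ |
| Signed vote $p_0\varphi$ | $0.16-0.18+\frac14(0.18)=0.025=p_0\lambda$ |

Next take $N=20$, $k=3$ and adversarial rate $0.6$. With four workers per row and large errors, the experiments of [11] do not converge without the block-list. For equal error categories we have $\lambda=1/8$, and Theorem 3.4 gives exact convergence with three workers per row.

## 5. Conclusion and future work

When the reliable fraction is known, the number of workers needed per row is set by the number of error categories. It is $k$ for the sign of a residual and $k+1$ for a gradient. The margin affects only the rate.

We have minimized the number of copies of each row, and we make no claim that the total number of calls in Theorem 3.4 is optimal. It would be useful to know the best rate as $n$ grows beyond $k$, and whether $\mu^2$ can be replaced by the RK constant $\sigma_{\min}^2(A)/d_1$. The dependence on $k$ in Theorem 3.10 also remains open.

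## Appendix A. Proof of Corollary 3.6

Given the assignment, the votes $\psi_r=\varphi_r/W$ depend on $x$ only through the set

$$\{(r,\ell):b_r+e_{r,\ell}-A_rx>0\}.$$

These sets form a class of VC dimension at most $d_2$ [7]. By Sauer's lemma, there are at most $(e(k+1)d_1/d_2)^{d_2}$ of them.

For each such set, the $\psi_r\in[-1,1]$ are independent over the random assignment. Put $Z=\sum_r(\psi_r-\mathbb E\psi_r)A_r^\top$. For a unit vector $v$, Hoeffding's inequality gives

$$\mathbb P\big(\langle Z,v\rangle>\nu d_1/2\big)\le\exp\big(-\nu^2d_1^2/(8\|A\|^2)\big).$$

Take a union bound over all the sets and over a $\frac12$-net of the sphere with at most $5^{d_2}$ points. Outside an event of the stated probability, $\|Z\|\le\nu d_1$ for every $x$. Lemma 3.2 then gives, for every $x$,

$$\frac1{d_1}\sum_r\psi_rA_r(x^*-x)\ge\Big(\frac{\lambda\mu}W-\nu\Big)\|x-x^*\|=\nu\|x-x^*\|.$$

This is (3.2), and Lemma 3.5 applies. ∎

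## Appendix B. Proof of Theorem 3.9

**Upper bounds.** Apply Theorem 3.8 with $G=\alpha=1$ and $\lambda_0=\lambda$. For (b), use $p_0>1/(k+1)$. For (c), the inequality $\sum_\ell u_\ell\le1/p_0$ gives $\beta\le(n+1)p_0^{-n}/n!$. It also gives $\lambda\ge e^{-1/(\gamma p_0)}$, because $1-u\ge e^{-u/\gamma}$ on $[0,1-\gamma]$.

**A signed measure.** Let $z=(z_1,\dots,z_m)$ list $p_0$, $0$ and some of the other fractions, all distinct. Let $\mathcal O$ be the set of rearrangements of $z$. Fix distinct values $v_1,\dots,v_m\in[0,1]$. A point $q\in\mathcal O$ encodes the row in which the category with fraction $q_j$ holds $v_j$. Categories not listed in $z$ hold other fixed, distinct values.

The reliable value is $\theta(q)=\sum_jv_j\mathbf 1\{q_j=p_0\}$. A sequence $a$ of $n$ answers has probability $\rho_aq^a$, where $q^a$ is a monomial of degree at most $n$ and $0<\rho_a\le1$ does not depend on $q$.

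We use the divided difference operators [3]. Let $s_j$ exchange coordinates $j$ and $j+1$, and set

$$\partial_jf(q)=\frac{f(q)-f(s_jq)}{q_j-q_{j+1}},\qquad\Lambda f=(\partial_{m-1}\cdots\partial_1f)(z).$$

Then $\Lambda$ is a signed measure on $\mathcal O$. Each $\partial_j$ lowers the degree of a polynomial, so $\Lambda$ annihilates all polynomials of degree at most $m-2$, including the constants.

If $f(q)=h(q_1)$, then $\Lambda f$ is Newton's divided difference $h[z_1,\dots,z_m]$. In particular,

$$\Lambda\mathbf 1\{q_1=p_0\}=D:=\prod_{z_j\ne p_0}(p_0-z_j)^{-1}\ge1.$$

Choosing $v$ close to $(1,0,\dots,0)$, we may assume that $\Lambda\theta\ge D/2$.

**Part (a).** List all the fractions, so that $m=k+2$. Write $\Lambda=\frac12\|\Lambda\|(\pi_+-\pi_-)$, where $\|\Lambda\|$ is the total variation norm and $\pi_\pm$ are probability measures. Since $n\le m-2$, the row distributions $\pi_\pm$ produce identically distributed observations. Their solutions differ by at least $1/\|\Lambda\|$. Hence

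$$\mathcal R_T\ge(2\|\Lambda\|)^{-2}\quad\text{for every }T.\tag{B.1}$$

**Part (b).** List $0$ and the fractions that are at least $p_0/2$. Each omitted category has $1-u_\ell>1/2$, so $D\ge2^{-k}/\lambda$.

Let $\pi$ be uniform on $\mathcal O$. We compare it with $\pi+\delta\Lambda$, which is a probability measure for small $\delta>0$. If $a$ contains all of $v_1,\dots,v_m$, then $q^a=0$ on $\mathcal O$. Otherwise an unused value receives mass zero with probability at least $1/m$, so $\pi(q^a)\ge(p_0/2)^n/m$. Also $|\Lambda q^a|\le n^{m-1}$, since each $\partial_j$ turns a monomial into a signed sum of at most $n$ monomials.

There are at most $(k+2)^n$ sequences $a$. The $\chi^2$-divergence between the two laws of the answers for one row is therefore

$$\delta^2\sum_{a:\ \pi(q^a)>0}\rho_a\frac{(\Lambda q^a)^2}{\pi(q^a)}\le C_1\delta^2,$$

with $C_1$ depending only on $n$ and $k$.

Take $\delta=(4C_1T)^{-1/2}$, which is admissible for large $T$. The Kullback–Leibler divergence for $T$ rows is at most $1/4$, so the total variation distance is less than $1/2$. The two solutions differ by at least $\delta D/2$. Le Cam's two-point bound [14] gives

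$$\mathcal R_T\ge\frac{\delta^2D^2}{64}\ge\frac c{\lambda^2T}.$$

**Part (c).** Let $k=n$ and $p_\ell=s(1+t_\ell)$, where $t_\ell$ is the fractional part of $\ell\sqrt2$. Choose $s$ so that $\sum_{\ell\ge1}p_\ell=1-p_0$. Then $\frac{1-p_0}{2n}\le s\le\frac1n$. For large $n$, these fractions have margin $\gamma$ and are at most $p_0/2$. Take $z=(p_0,0,p_1,\dots,p_n)$. By (B.1), it suffices to show that $\|\Lambda\|\le(C_2n)^n$.

Expanding the operators from the outermost inward writes $\Lambda f$ as a sum of $2^{m-1}$ terms of the form

$$\pm f(q)\Big/\prod_{j=1}^{m-1}(z_j-z_{\kappa(j)}),\qquad\kappa(m-1)=m,\quad\kappa(j-1)\in\{j,\kappa(j)\}.$$

Indeed, when $\partial_j$ is expanded, position $j$ still holds $z_j$. Position $j+1$ holds some $z_{\kappa(j)}$, and the two entries are either exchanged or not. Thus the indices $j$ split into blocks $\{i-L,\dots,i-1\}$ on which $\kappa=i$.

For $h=|\ell-\ell'|\ge1$, there is an integer $b$ with $0<b<h\sqrt2+1$ such that

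$$|t_\ell-t_{\ell'}|=|h\sqrt2-b|=\frac{|2h^2-b^2|}{h\sqrt2+b}\ge\frac1{4h}.$$

Consider a block restricted to the indices $j\ge3$, of length $L$. The points $z_{i-L},\dots,z_i$ are pairwise at least $s/(4L)$ apart. So the $h$-th nearest of the others to $z_i$ is at distance at least $sh/(8L)$, and

$$\prod_{j=i-L}^{i-1}|z_j-z_i|\ge\frac{s^LL!}{(8L)^L}\ge\Big(\frac s{8e}\Big)^L.$$

The factors with $j=1$ and $j=2$ are at least $p_0/2$ and $s$ in absolute value. Therefore

$$\|\Lambda\|\le2^{n+1}\cdot\frac2{p_0s}\Big(\frac{8e}s\Big)^{n-1}\le(C_2n)^n.\qquad∎$$

## Appendix C. Proof of Theorem 3.10

**Upper bound.** We follow the rational approximation method of [2, 17]. Put $K=k+1$ and $\delta=\gamma/K$, so that $p_0-p_\ell\ge\delta$. Let $s$ be the least integer with $9^s>2K$, and define

$$B(t)=\prod_{j=0}^{\lceil\log_2(1/\delta)\rceil}(t+2^{-j}),\qquad\rho(t)=\frac{B(t)^{2s}}{B(t)^{2s}+B(-t)^{2s}}.$$

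The denominator is positive on $\mathbb R$, and $0\le\rho\le1$. For $t\in[\delta,1]$, every factor of $|B(-t)|/B(t)$ is at most $1$, and one is at most $1/3$. Hence $\rho(t)\ge1-9^{-s}$ and $\rho(-t)\le9^{-s}$.

Let $a,a'\in\mathbb R^K$ list the fractions of the nonpositive and the positive answers, padded with zeros and in any order. The expression

$$\sum_{j=1}^K\prod_{i=1}^K\rho(a'_j-a_i)-\frac12$$

has the sign of $y_0$. Indeed, if $y_0>0$, one product is at least $1-K9^{-s}$. If $y_0<0$, every product is at most $9^{-s}$.

Clear the denominators, and average over permutations of $a$ and of $a'$. This gives a polynomial $P$ with the same sign, symmetric in each list, of degree $n=O(k^2\log k\,\log(k/\gamma))$. It is a linear combination of products of the $S_j(a)$ and $S_j(a')$ whose indices sum to at most $n$.

Now $j!\,S_j(a)$ is the probability that $j$ specified workers give distinct nonpositive answers, and similarly for $a'$. Using disjoint sets of workers for the factors of each product, we obtain a bounded $\varphi$ with $\mathbb E\varphi=P$. The admissible pairs $(a,a')$ form a compact set, so $|P|$ is bounded away from zero on it. Thus (3.2) holds for small $\nu$, and Lemma 3.5 gives (3.1).

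**Lower bound.** Sherstov [18] proved that a real polynomial whose sign computes the conjunction of two majorities, on disjoint sets of $M$ bits each, has degree $\Omega(\log M)$.

Since $n(k,\gamma)\ge1$, we may assume that $\gamma$ is small. Let $m=\lfloor1/(16\gamma)\rfloor$. For $i,j\in\{-m,\dots,m-1\}$, put $s=\gamma(4i+1)$ and $t=\gamma(4j+3)$. Give the answers $1,-1,-2$ the masses

$$q=\frac{1+s+t}3,\qquad q-s,\qquad q-t.$$

These masses are positive because $|s|,|t|\le1/4$, and they differ pairwise by at least $\gamma$. Declaring the heaviest answer reliable gives a profile with margin $\gamma$. Its reliable answer is positive exactly when $i\ge0$ and $j\ge0$.

The mean $\mathbb E\varphi$ is a polynomial of degree at most $n$ in $(i,j)$. Substitute $i=\xi_1+\dots+\xi_{2m-1}-m$ with bits $\xi_h$, and similarly for $j$ with separate bits. The sign of the resulting polynomial computes the conjunction of two majorities. Hence $n=\Omega(\log m)=\Omega(\log(1/\gamma))$. ∎
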